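\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ \ }
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Optimal Control and Stabilization for Discrete-Time Systems with Moving-Average Multiplicative Noise and Arbitrary Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear quadratic control with input delay $d$ when the input matrix is a moving average of order $q$ of an observed i.i.d.\ noise with finite variance. For all $d$, $q$ and positive semi-definite weights, we give the optimal controller and a necessary and sufficient condition for its uniqueness. If $q\le d+1$, the controller comes from a deterministic matrix recursion. This range is sharp: for $q=d+2$, Gaussian noise and time-varying weights, no continuous recursion of fixed dimension exists in general. For positive definite weights, mean-square stabilizability is equivalent to the existence of a bounded positive semi-definite solution of a stationary Riccati equation. Finally, we obtain the exact stabilizability condition in closed form for exponentially unstable single-input systems with a deterministic state matrix, a zero-mean input coefficient, symmetric noise and $q\le d+1$.
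\end{abstract}

\section{INTRODUCTION}

Linear quadratic (LQ) control goes back to Kalman \cite{Kalman}. It was extended to multiplicative noise by Wonham \cite{Wonham} and to random coefficients by Bismut \cite{Bismut}. For white multiplicative noise, regulation and stabilization under an input delay were solved in \cite{ZLXF}, and exact limits on the tolerable noise were found for scalar and single-input plants in \cite{AKG}, \cite{Elia}, \cite{RS}.

Less is known when the noise is colored. We consider
\begin{equation}\label{sys}
x_{k+1}=A(k)x_k+B(k)u_{k-d},\qquad
A(k)=A_0+A_1\omega_k,\qquad B(k)=B_0+\sum_{i=0}^{q}B_{i+1}\omega_{k-i},
\end{equation}
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $u_k$ may depend on the noise up to time $k-1$.

The closest work is that of Li, Xu and Zhang \cite{LXZ19}. They studied the finite-horizon problem for $q=1$ and $d\in\{0,1\}$ through forward and backward stochastic difference equations (FBSDEs), and asked about longer delays. Their sequel \cite{LXZ20} treats input delay, again for first-order noise on a finite horizon. We claim no novelty for the finite-horizon problem with $q=1\le d$. The quasi-colored noise of \cite{LLS} is a different model, in which the gains acting on inputs sent at different times are uncorrelated. One can also view (\ref{sys}) as a jump system driven by a Markov chain on a Borel space \cite{CF}, \cite{XHZD}. However, the infinite-horizon theory in \cite{XHZD} assumes bounded coefficients and a transition density, so it does not cover (\ref{sys}) with Gaussian noise.

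We obtain the following results.

First, we solve the finite-horizon problem with positive semi-definite weights for every $d$ and $q$ (Theorems 1 and 2). Each step of delay removes one step of noise memory, and a deterministic matrix recursion suffices whenever $q\le d+1$. This also corrects Theorem 1 of \cite{LXZ19}, whose gain depends in general on future noise (Remark 1).

Second, we show that the range $q\le d+1$ cannot be enlarged (Theorem 3). For a system with $q=d+2$, time-varying weights and a noise whose support has a finite accumulation point, the dimension of any continuous recursion must grow with the horizon.

Third, for positive definite weights and every $d$ and $q$, we characterize mean-square stabilizability and solve the infinite-horizon problem (Theorem 4). The i.i.d.\ noise needs only a finite variance.

Finally, we make the stabilizability condition explicit when $m=1$, $A_1=0$, $B_0=0$, $q\le d+1$, the noise is symmetric and $A_0$ has an eigenvalue outside the unit circle (Theorem 5). In this class the controller can act only through the correlation of the noise. For example, with standard Gaussian noise and $|\mu|>1$, the system $x_{k+1}=\mu x_k+(\omega_k+\theta\omega_{k-1})u_k$ is mean-square stabilizable exactly when $\mu^2<1+\theta^2$. For vector plants, unlike in the white case \cite{Elia}, the product of the unstable poles does not determine the threshold.

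Theorems 1 and 2 use the classical tools of completing squares and augmenting the state. Theorem 5 combines the known minimum-energy Riccati solution \cite{Elia}, \cite{BMF}, spectral factorization \cite{GS} and a storage function in the sense of \cite{Willems} with a one-step inequality proved here.

Section 2 treats the delay-free case and Section 3 an arbitrary delay. Section 4 deals with the infinite horizon, Section 5 gives the explicit condition, and Section 6 concludes.

\emph{Notations:} The real random variables $\omega_k$, $k\in\mathbb Z$, are i.i.d.\ with law $\nu$, zero mean and variance $\sigma^2\in(0,\infty)$, and $\omega$ is a generic copy. $\F_k$ is generated by $\{\omega_j:j\le k\}$ and the null sets. A control is \emph{admissible} if each $u_k$ is $\F_{k-1}$-measurable. No integrability is imposed, so costs lie in $[0,\infty]$. Controls that agree almost surely (a.s.) are identified. $E[\,\cdot\,|\F_{k-1}]$, applied to an $\F_k$-measurable variable, means integration over $\omega_k$. The symbols $'$, $\dagger$ and $\otimes$ denote transpose, Moore--Penrose inverse and Kronecker product. For $X\ge0$ we put $|y|_X^2=y^*Xy$. The letter $c$ denotes a finite positive constant that may change from line to line.

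\section{Delay-free Case}

Let $d=0$ and write $r=q$. Let $x_0$ be $\F_{-1}$-measurable and square integrable. The cost is
\begin{equation}\label{cost1}
J_N=E\Big\{\sum_{k=0}^N(x_k'Q_kx_k+u_k'R_ku_k)+x_{N+1}'P_{N+1}x_{N+1}\Big\},
\end{equation}
with deterministic $Q_k,R_k,P_{N+1}\ge0$.

\head{Problem 1:} Minimize (\ref{cost1}) over admissible controls, subject to (\ref{sys}) with $d=0$.
\medskip

The associated costate and equilibrium equations are
\begin{equation}\label{fb}
\lambda_{k-1}=E[A(k)'\lambda_k|\F_{k-1}]+Q_kx_k,\quad
\lambda_N=P_{N+1}x_{N+1},\quad
0=R_ku_k+E[B(k)'\lambda_k|\F_{k-1}].
\end{equation}
Put $W_k=(\omega_{k-1},\dots,\omega_{k-r})'$. For $w\in\mathbb R^r$, let $w^-=(w_1,\dots,w_{r-1})$ and
\[
\cA=\begin{bmatrix}A_0\\A_1\end{bmatrix},\qquad
\cB(w)=\begin{bmatrix}B_0+\sum_{i=1}^rB_{i+1}w_i\\B_1\end{bmatrix}.
\]
Then $x_{k+1}=[\,I\ \ \omega_kI\,](\cA x_k+\cB(W_k)u_k)$. Starting from $P_{N+1}$, define
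\begin{align}
S_{k+1}(w^-)&=E\left\{\begin{bmatrix}1&\omega\\ \omega&\omega^2\end{bmatrix}\otimes P_{k+1}(\omega,w^-)\right\},\label{S}\\
\Upsilon_k(w)&=R_k+\cB(w)'S_{k+1}(w^-)\cB(w),\qquad M_k(w)=\cB(w)'S_{k+1}(w^-)\cA,\label{UM}\\
P_k(w)&=Q_k+\cA'S_{k+1}(w^-)\cA-M_k(w)'\Upsilon_k(w)^\dagger M_k(w).\label{P}
\end{align}
If $r=0$, all arguments are dropped. Then $S_k=\diag(P_k,\sigma^2P_k)$, and (\ref{P}) is the usual Riccati equation for white noise.

\head{Remark 1:} For $q=1$, the recursion of \cite{LXZ19} uses $\diag(P_{k+1},\sigma^2P_{k+1})$ in place of (\ref{S}). Since $P_{k+1}$ depends on $\omega_k$, it cannot be taken out of the conditional expectation in this way. Take $x_{k+1}=x_k+\omega_{k-1}u_k$, Gaussian noise, $Q_k=0$ and $R_k=P_{N+1}=1$. Theorem 1 of \cite{LXZ19} gives
\[
u_{N-1}=-\frac{\omega_{N-2}\,x_{N-1}}{1+\omega_{N-2}^2+\omega_{N-1}^2},
\]
which uses the unavailable value $\omega_{N-1}$. By Theorem 1 below, the optimal control is $-p\,\omega_{N-2}x_{N-1}/(1+p\,\omega_{N-2}^2)$ with $p=E[(1+\omega^2)^{-1}]$.
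\medskip

Let $\cP$ be the set of bounded Borel functions on $\mathbb R^r$ whose values are positive semi-definite matrices of the size of the state.

\head{Lemma 1:} Allow the terminal weight in (\ref{cost1}) to be $P_{N+1}(W_{N+1})$ with $P_{N+1}\in\cP$. Then every $P_k$ belongs to $\cP$, and the map $P_{k+1}\mapsto P_k$ is monotone. Every admissible control satisfies
\begin{equation}\label{sq}
J_N=E[x_0'P_0(W_0)x_0]+\sum_{k=0}^NE\big|u_k+\Upsilon_k^\dagger M_kx_k\big|^2_{\Upsilon_k},
\end{equation}
where $\Upsilon_k$ and $M_k$ are evaluated at $W_k$. The same holds if the noise at negative times is prescribed instead of random.

\head{Proof:} Let $P_{k+1}\in\cP$. Then $S_{k+1}$ is Borel and positive semi-definite, and it is bounded because $\sigma^2<\infty$. The quadratic form
\[
H(x,u)=x'Q_kx+u'R_ku+|\cA x+\cB(w)u|^2_{S_{k+1}(w^-)}
\]
is nonnegative, so the range of $M_k$ lies in that of $\Upsilon_k$. Hence
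\begin{equation}\label{min}
H(x,u)=x'P_kx+|u+\Upsilon_k^\dagger M_kx|^2_{\Upsilon_k},\qquad x'P_kx=\min_uH(x,u).
\end{equation}
This gives monotonicity and $0\le P_k\le Q_k+\cA'S_{k+1}\cA$. The Moore--Penrose inverse is a Borel map, so $P_k\in\cP$. Since $\omega_k$ is independent of $\F_{k-1}$,
\begin{equation}\label{step}
x_k'Q_kx_k+u_k'R_ku_k+E[x_{k+1}'P_{k+1}(W_{k+1})x_{k+1}|\F_{k-1}]
=x_k'P_k(W_k)x_k+|u_k+\Upsilon_k^\dagger M_kx_k|^2_{\Upsilon_k}.
\end{equation}
Substituting (\ref{step}) into $J_N$ for $k=N,\dots,0$ gives (\ref{sq}). All terms are nonnegative and none is subtracted, so no integrability is needed. The law of the noise at negative times was not used.\qed

\head{Theorem 1:} Problem 1 always has a solution, and its optimal cost is $J_N^*=E[x_0'P_0(W_0)x_0]$. The solution is unique if and only if $\Upsilon_k(W_k)>0$ a.s.\ for $0\le k\le N$. In that case
\begin{equation}\label{u1}
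u_k=-\Upsilon_k(W_k)^{-1}M_k(W_k)x_k,
\end{equation}
and $\lambda_{k-1}=P_k(W_k)x_k$ solves (\ref{fb}).

\head{Proof:} By (\ref{sq}), the feedback $u_k=-\Upsilon_k^\dagger M_kx_k$ is optimal and has the stated finite cost.

\emph{``Necessity'':} Suppose that $\Upsilon_j(W_j)$ is singular with positive probability. For some coordinate vector $e$, the vector $(I-\Upsilon_j^\dagger\Upsilon_j)e$ is then nonzero with positive probability. Add it to the above feedback at time $j$ only. All squares in (\ref{sq}) still vanish, so we have a second optimal control.

\emph{``Sufficiency'':} If all $\Upsilon_k(W_k)>0$ a.s., the squares vanish only under (\ref{u1}), which determines the control recursively. For $\lambda_k=P_{k+1}(W_{k+1})x_{k+1}$, definition (\ref{S}) gives
\begin{align*}
R_ku_k+E[B(k)'\lambda_k|\F_{k-1}]&=\Upsilon_ku_k+M_kx_k=0,\\
Q_kx_k+E[A(k)'\lambda_k|\F_{k-1}]&=(Q_k+\cA'S_{k+1}\cA)x_k+M_k'u_k=P_kx_k.
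\end{align*}
These are the equations (\ref{fb}).\qed

\section{Arbitrary Delay Case}

Let $N\ge d\ge0$, let $x_0,u_{-1},\dots,u_{-d}$ be given vectors, and let $Q_k,R_k,P_{N+1}\ge0$. The cost is
\begin{equation}\label{cost2}
J_N=E\Big\{\sum_{k=0}^Nx_k'Q_kx_k+\sum_{k=0}^{N-d}u_k'R_ku_k+x_{N+1}'P_{N+1}x_{N+1}\Big\}.
\end{equation}

\head{Problem 2:} Minimize (\ref{cost2}) over admissible $u_0,\dots,u_{N-d}$, subject to (\ref{sys}).
\medskip

From now on,
\[
r=\max\{q-d,0\},
\]
and $B_{i+1}=0$ for $i>q$. The input $u_{k-j}$ acts on the state through $B(k+d-j)u_{k-j}$. The part of this vector that is known when $u_k$ is chosen is
\[
\eta_k^j=\Big(B_0+\sum_{i>d-j}B_{i+1}\omega_{k+d-j-i}\Big)u_{k-j},\qquad 0\le j\le d.
\]
Directly from this definition,
\begin{equation}\label{eta}
\begin{aligned}
\eta_k^0&=\Big(B_0+\sum_{i=1}^rB_{d+i+1}\omega_{k-i}\Big)u_k,\\
\eta_{k+1}^{j+1}&=\eta_k^j+\omega_kB_{d-j+1}u_{k-j},\qquad 0\le j<d,\\
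x_{k+1}&=A(k)x_k+\eta_k^d+\omega_kB_1u_{k-d}.
\end{aligned}
\end{equation}
Stack $x_k,\eta_k^1,\dots,\eta_k^d,u_{k-1},\dots,u_{k-d}$ into a vector $z_k$ of dimension $\bar n=n+d(n+m)$. For $d=0$ this is $x_k$. Eliminating $\eta_k^0$ from (\ref{eta}) and shifting the stored inputs gives
\begin{equation}\label{lift}
z_{k+1}=(\bar A_0+\bar A_1\omega_k)z_k+\Big(\bar B_0+\sum_{i=0}^r\bar B_{i+1}\omega_{k-i}\Big)u_k,
\end{equation}
with constant matrices read off from (\ref{eta}). This system has no delay, and its noise has order $r$.

Below, $S_k,\Upsilon_k,M_k,P_k$ are given by (\ref{S})--(\ref{P}) for the system (\ref{lift}). The state weights are $\diag(Q_k,0)$, the terminal weight is $\diag(P_{N+1},0)$, and we set $R_k=I$ for $k>N-d$.

\head{Theorem 2:} Problem 2 always has a solution, with cost $E[z_0'P_0(W_0)z_0]$. The solution is unique if and only if $\Upsilon_k(W_k)>0$ a.s.\ for $0\le k\le N-d$. In that case
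\[
u_k=-\Upsilon_k(W_k)^{-1}M_k(W_k)z_k .
\]
Moreover:

(i) If $q\le d$, the gains are deterministic and depend on $\nu$ only through $\sigma^2$.

(ii) If $q=d+1$, the $S_k$ are deterministic $2\bar n\times2\bar n$ matrices. With $\Upsilon_k,M_k$ given by (\ref{UM}), they satisfy the closed recursion
\begin{equation}\label{closed}
S_k=\int_{\mathbb R}\begin{bmatrix}1&w\\w&w^2\end{bmatrix}\otimes
\Big[\diag(Q_k,0)+\cA'S_{k+1}\cA-M_k(w)'\Upsilon_k(w)^\dagger M_k(w)\Big]\nu(dw).
\end{equation}

\head{Proof:} The vector $z_0$ is $\F_{-1}$-measurable and square integrable. The inputs $u_k$ with $k>N-d$ do not affect $x_0,\dots,x_{N+1}$. Hence the cost of Problem 1 for (\ref{lift}) equals (\ref{cost2}) plus $\sum_{k=N-d+1}^NE|u_k|^2$. Its minimizers are the minimizers of Problem 2 followed by zeros. Since $\Upsilon_k\ge I$ for $k>N-d$, Theorem 1 gives the first part.

In case (i), $r=0$ and $S_k=\diag(P_k,\sigma^2P_k)$. In case (ii), $r=1$, so $w^-$ is empty. Substituting (\ref{P}) into (\ref{S}) then gives (\ref{closed}).\qed

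Thus, for $q\le d+1$, the later weights affect $u_0$ only through the matrix $S_1$, whose size does not depend on $N$. If all $R_k>0$, this matrix is continuous in the weights, by dominated convergence. The next theorem shows that both ranges in Theorem 2 are sharp.

\head{Theorem 3:} Fix $d\ge0$, and take $n=1$, $x_0=1$, zero initial inputs and $Q_0=\dots=Q_d=0$.

(i) ($q=d+1$.) Let $x_{k+1}=x_k+\omega_{k-d-1}u_{k-d}$, $N=d$ and $P_{N+1}=1$. The optimal cost, as a function of $R_0>0$, determines the law of $|\omega|$.

(ii) ($q=d+2$.) Assume that the support of $\nu$ has a finite accumulation point. Let $m=2$, $R_k=I$ and
\[
x_{k+1}=x_k+[\,\omega_{k-d-1}\ \ \omega_{k-d-2}\,]u_{k-d}.
\]
Put $L=N-d+1$ and $\tau=(Q_{d+1},\dots,Q_N,P_{N+1})\in(0,\infty)^L$. Then distinct values of $\tau$ give distinct optimal inputs $u_0$. Consequently, if $\Sigma:(0,\infty)^L\to\mathbb R^D$ is continuous and the optimal $u_0$ depends on $\tau$ only through $\Sigma(\tau)$, then $D\ge N-d+1$.

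\head{Proof:} (i) Here $x_{d+1}=1+\omega_{-1}u_0$, so the optimal cost is $R_0E[(R_0+\omega^2)^{-1}]$. A probability measure on $[0,\infty)$ is determined by its Stieltjes transform, so this function determines the law of $\omega^2$.

(ii) The variable $y_k=x_{k+d}$ satisfies $y_{k+1}=y_k+W_k'u_k$ and $y_0=1$, and it has weight $\tau_k$ for $1\le k\le L$. Apply Theorem 1 to this delay-free system. Let $p_k(v)$ be the upper left entry of its matrix $S_k(v)$, and put $h_k(v)=1/p_k(v)+v^2$. Equations (\ref{S})--(\ref{P}) and (\ref{u1}) become
\begin{equation}\label{ph}
p_L=\tau_L,\qquad p_k(v)=\tau_k+E\frac1{h_{k+1}(\omega)+v^2}\quad(1\le k<L),\qquad
u_0=-\frac{W_0}{h_1(\omega_{-1})+\omega_{-2}^2}.
\end{equation}
By backward induction, $p_k$ is positive, bounded, continuous, even and nonincreasing in $|v|$. Hence $h_k$ is continuous, even, strictly increasing in $|v|$ and bounded away from zero.

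The event $\omega_{-2}\ne0$ has positive probability and is independent of $\omega_{-1}$. So $u_0$ determines $h_1$ $\nu$-almost everywhere. We show that knowing $h_k$ almost everywhere determines $\tau_k$ and, if $k<L$, determines $h_{k+1}$ almost everywhere.

For $k=L$ this is clear. For $k<L$, continuity gives $p_k$ on the support of $\nu$. By (\ref{ph}), $p_k(v)=\phi(v^2)$, where
\[
\phi(s)=\tau_k+E[(h_{k+1}(\omega)+s)^{-1}]
\]
is analytic in a neighborhood of $[0,\infty)$. The squares of the support points accumulate in $[0,\infty)$, so the identity theorem determines $\phi$. Its limit at $+\infty$ is $\tau_k$, and the Stieltjes transform $\phi-\tau_k$ determines the law of $h_{k+1}(\omega)$. The quantile function of this law is $h_{k+1}$ composed with the quantile function of $|\omega|$. Therefore $h_{k+1}$ is determined almost everywhere.

By induction, $u_0$ determines $\tau$. So $\Sigma$ is a continuous injection of an open subset of $\mathbb R^L$ into $\mathbb R^D$, and invariance of domain gives $D\ge L$.\qed

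\head{Remark 2:} Some assumption on $\nu$ is needed in (ii). If $\nu$ has finite support, only finitely many values of $S_k(\cdot)$ matter, whatever $q$ is.

\section{Infinite-horizon Case}

Let $d$ and $q$ be arbitrary, let $Q>0$ and $R>0$ be constant, and put
\[
J=E\sum_{k=0}^\infty(x_k'Qx_k+u_k'Ru_k),\qquad e_k=E(|x_k|^2+|u_k|^2).
\]
We call (\ref{sys}) \emph{mean-square stabilizable} if, for every $x_0\in\mathbb R^n$ and zero initial inputs, some admissible control makes all $e_k$ finite and $e_k\to0$. The control may be nonlinear. No decay rate, and no uniformity in the past noise, is required.

\head{Problem 3:} Decide whether (\ref{sys}) is mean-square stabilizable and, if it is, minimize $J$.
\medskip

Let $\cR:\cP\to\cP$ be the map $P_{k+1}\mapsto P_k$ for the system (\ref{lift}) with weights $\diag(Q,0)$ and $R$.

\head{Theorem 4:} Let $Q,R>0$. System (\ref{sys}) is mean-square stabilizable if and only if $P=\cR(P)$ has a solution in $\cP$. In that case the solution is unique and is the pointwise limit of $\cR^t(0)$ as $t\to\infty$. With $\Upsilon$ and $M$ formed from $P$, the feedback
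\begin{equation}\label{u3}
u_k=-\Upsilon(W_k)^{-1}M(W_k)z_k
\end{equation}
makes $e_k$ decay exponentially and attains $\min J=E[z_0'P(W_0)z_0]$. For $q\le d+1$, the equation reduces to an equation for a single constant matrix $S$.

\head{Proof:} Let $1\le j\le d\le k$ and $t=k+d-j$. By (\ref{eta}),
\[
\eta_k^j=x_{t+1}-A(t)x_t-\sum_{i=0}^{d-j}\omega_{t-i}B_{i+1}u_{k-j}.
\]
Here $A(t)$ is independent of $x_t$, and each $\omega_{t-i}$ is independent of $u_{k-j}$. Thus every trajectory of (\ref{lift}), with random or prescribed $W_0$, satisfies
\begin{equation}\label{obs}
E|z_k|^2\le c\sum_{j=k-d}^{k+d}e_j,\qquad k\ge d.
\end{equation}

\emph{``Necessity'':} For $\varepsilon\ge0$, let $\cR_\varepsilon$ be the map $\cR$ with $Q,R$ replaced by $\varepsilon Q,\varepsilon R$. Put $\Pi_t^\varepsilon=\cR_\varepsilon^t(I)$, and let $\pi_t^\varepsilon(w)$ be the norm of the upper left $n\times n$ block of $\Pi_t^\varepsilon(w)$. By Lemma 1, $E[z_0'\Pi_t^0(W_0)z_0]\le E|z_t|^2$ for every control. Let $x_0$ run through the coordinate vectors, with zero initial inputs and stabilizing controls. Then (\ref{obs}) gives
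\begin{equation}\label{L1}
E\pi_t^0(W_0)\to0 .
\end{equation}

We next make this decay uniform in $w$. Apply zero input for $\ell=d+r+1$ steps from any prescribed $(z_0,W_0)$. Then $x_\ell=\Gamma z_0$ and the other blocks of $z_\ell$ vanish. Both $\Gamma$ and $W_\ell$ depend only on $\omega_0,\dots,\omega_{\ell-1}$. Also $E\|\Gamma\|^2<\infty$, because $\Gamma$ is a block of a product of independent square-integrable matrices. Lemma 1 with terminal weight $\Pi_t^\varepsilon$ gives
\begin{equation}\label{wait}
\sup_w\|\Pi_{t+\ell}^\varepsilon(w)\|\le c\varepsilon+E\big[\|\Gamma\|^2\pi_t^\varepsilon(W_\ell)\big].
\end{equation}
Choose $c_0$ with $E[\|\Gamma\|^2\mathbf 1_{\{\|\Gamma\|^2>c_0\}}]\le1/2$. By (\ref{wait}), the finite numbers $s_t=\sup_w\|\Pi_t^0(w)\|$ satisfy
\[
s_{t+\ell}\le\tfrac12s_t+c_0E\pi_t^0(W_\ell).
\]
Together with (\ref{L1}), this gives $s_t\to0$.

Fix $t$ with $s_tE\|\Gamma\|^2<1$. As $\varepsilon\downarrow0$, $\Pi_t^\varepsilon$ decreases pointwise to $\Pi_t^0$. This follows by induction on $t$: dominated convergence applies in (\ref{S}), and the minimum in (\ref{min}) commutes with decreasing limits. By (\ref{wait}) and dominated convergence, $\Pi_{t+\ell}^\varepsilon\le I$ for some $\varepsilon>0$. By homogeneity, $\cR^{t+\ell}(I/\varepsilon)\le I/\varepsilon$.

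By monotonicity, the increasing sequence $\cR^j(0)$ is therefore bounded by $I/\varepsilon$, and it has a pointwise limit $P\in\cP$. Since $\Upsilon\ge R>0$, we may pass to the limit in (\ref{S})--(\ref{P}). This gives $P=\cR(P)$.

\emph{``Sufficiency'':} Let $P\in\cP$ be a solution, and apply (\ref{u3}) from prescribed $(z_0,W_0)=(z,w)$. By (\ref{step}), $V_k=E[z_k'P(W_k)z_k]$ satisfies
\[
V_k=V_{k+1}+E(x_k'Qx_k+u_k'Ru_k).
\]
Since $P$ is bounded and $Q,R>0$, (\ref{obs}) gives
\[
V_{k+d+1}\le V_k\le c\,(V_{k-d}-V_{k+d+1}),\qquad k\ge d.
\]
Thus $V_{k+d+1}\le\frac c{1+c}V_{k-d}$. Hence $V_k$, $e_k$ and $E|z_k|^2$ are at most $c\rho^k|z|^2$ for $k\ge d$, with $c$ and $\rho<1$ independent of $(z,w)$. The total cost is at most $z'P(w)z$. Conditioning on $\F_{-1}$ extends these bounds to random initial data, so the system is mean-square stabilizable.

If $\tilde P\in\cP$ is another solution, Lemma 1 along the same trajectory gives
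\[
z'\tilde P(w)z=z'\cR^t(\tilde P)(w)z\le z'P(w)z+\sup\|\tilde P\|\,E|z_t|^2 .
\]
Letting $t\to\infty$ gives $\tilde P\le P$, and by symmetry $\tilde P=P$. The sequence $\cR^t(0)\le P$ increases to a solution, as above, and hence to $P$. Every control has $J\ge E[z_0'\cR^t(0)(W_0)z_0]$ for all $t$, so (\ref{u3}) is optimal. The last assertion follows as in Theorem 2.\qed

\section{Zero-mean Single-input Case}

In this section we assume
\begin{equation}\label{ass}
m=1,\qquad A_1=0,\qquad B_0=0,\qquad q=d+1,\qquad \nu\text{ is symmetric},\qquad\sigma=1.
\end{equation}
The last condition is a normalization. The vectors $B_1,\dots,B_{q+1}$ are arbitrary, so lower orders are included. Write $A=A_0$ and $B=B_{q+1}$. Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $A$ of modulus greater than one, with multiplicity. Assume $p\ge1$, and put
\[
\Lambda=\prod_{i=1}^p|\mu_i|^2,\qquad\beta=\Lambda-1 .
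\]

\head{Problem 4:} Express mean-square stabilizability directly in terms of the system data.
\medskip

We first recall the minimum-energy solution \cite{Elia}, \cite{BMF}. Suppose that the deterministic pair $(A,B)$ is stabilizable. Take real coordinates in which $A=\diag(A_u,A_s)$ and $B=(B_u',B_s')'$, where $A_u$ has the eigenvalues $\mu_i$. Define
\[
G=\sum_{j\ge1}A_u^{-j}B_uB_u'(A_u')^{-j}>0,\qquad X=\diag(G^{-1},0),\qquad K=B'XA/\Lambda .
\]
The quadratic form $X$ does not depend on the choice of such coordinates. Taking determinants and inverses in $A_uGA_u'=G+B_uB_u'$ gives
\begin{equation}\label{X}
B'XB=\beta,\qquad A'XA=X+\Lambda K'K .
\end{equation}
It also shows that the first diagonal block of the block triangular matrix $A-BK$ is $G(A_u')^{-1}G^{-1}$. So $A-BK$ has the eigenvalues of $A$, with each $\mu_i$ replaced by $1/\mu_i$.

If $\nu\{0\}<1/\Lambda$, there is a unique $\psi>0$ with
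\begin{equation}\label{psi}
E\frac1{1+\psi\omega^2}=\frac1\Lambda ,
\end{equation}
because the left side decreases continuously and strictly from $1$ to $\nu\{0\}$. Put $\kappa=\psi/\beta$. For $0\le j\le q$, define $\alpha_j\in\mathbb R$ and $C_j\in\mathbb R^n$ by
\[
A^jB_{q+1-j}=\alpha_jB+C_j,\qquad \alpha_j=B'XA^jB_{q+1-j}/\beta .
\]
Then $B'XC_j=0$, $\alpha_0=1$ and $C_0=0$. For $|\zeta|=1$, let
\[
\Phi(\zeta)=\beta\Big|\sum_{j=0}^q\alpha_j\zeta^j\Big|^2+\kappa\Big|\sum_{j=1}^qC_j\zeta^j\Big|_X^2 .
\]

\head{Theorem 5:} Assume (\ref{ass}) and $p\ge1$. System (\ref{sys}) is mean-square stabilizable if and only if $(A,B)$ is stabilizable, $\nu\{0\}<1/\Lambda$, and
\begin{equation}\label{szego}
\frac1{2\pi}\int_0^{2\pi}\log\Phi(e^{\mathrm it})\,dt<\log\Lambda .
\end{equation}

\head{Proof:} Set $u_k=0$ for $k<0$. We first derive an inequality that is used in both directions.

\emph{Step 1: a predictor.} For $k\ge-1$,
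\[
x_{k+q}=A^{k+q}x_0+\sum_{s=0}^k\sum_{i=0}^qA^{k-s}B_{i+1}\,\omega_{s+d-i}\,u_s .
\]
Let $\xi_k$ be this expression with the double sum restricted to $s+d-i\le k-1$. Then $\xi_k$ is $\F_{k-1}$-measurable and $\xi_{-1}=A^dx_0$. The terms with $s+d-i=k-1$ are those with $s=k-j$ and $i=q-j$, $0\le j\le q$. Hence
\begin{equation}\label{xi}
\xi_k=A\xi_{k-1}+\omega_{k-1}(a_kB+y_k),\qquad
a_k=\sum_{j=0}^q\alpha_ju_{k-j},\qquad y_k=\sum_{j=1}^qC_ju_{k-j}.
\end{equation}
Each omitted term has $k-d\le s\le k$, and its noise factor is independent of $u_s$. So
\[
E|x_{k+q}-\xi_k|^2\le c\sum_{s=k-d}^kEu_s^2 .
\]
A control therefore stabilizes (\ref{sys}) exactly when $E(|\xi_k|^2+u_k^2)$ is finite for all $k$ and tends to zero. In Steps 2 and 3, all $\xi_k$ and $u_k$ are assumed square integrable.

\emph{Step 2: a one-step inequality.} Write $\hat E=E[\,\cdot\,|\F_{k-2}]$ and $w=\omega_{k-1}$, and put
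\[
l_k=B'XA\xi_{k-1}/\beta,\qquad\tilde u_k=u_k-\hat Eu_k=a_k-\hat Ea_k .
\]
The vectors $A\xi_{k-1}-l_kB$ and $y_k$ are $\F_{k-2}$-measurable and $X$-orthogonal to $B$. By (\ref{X}),
\[
|A\xi_{k-1}-l_kB|_X^2=|\xi_{k-1}|_X^2-\beta l_k^2/\Lambda .
\]
Thus (\ref{xi}) gives
\begin{equation}\label{energy}
\hat E|\xi_k|_X^2-|\xi_{k-1}|_X^2=\beta\big[\hat E(l_k+wa_k)^2-l_k^2/\Lambda\big]+|y_k|_X^2 .
\end{equation}
For all real $l,a,b,w$, completing the square in $a$ gives
\begin{equation}\label{ident}
\psi(l+wa)^2+(a-b)^2=\frac{\psi(l+wb)^2}{1+\psi w^2}+(1+\psi w^2)\Big(a-\frac{b-\psi wl}{1+\psi w^2}\Big)^2 .
\end{equation}
Take $l=l_k$, $a=a_k$ and $b=\Lambda\hat Ea_k$, and apply $\hat E$. By (\ref{psi}) and the symmetry of $\nu$, the first term on the right has conditional mean $(\psi l_k^2+\beta b^2)/\Lambda$. Also $\hat E(a_k-b)^2=\hat Ea_k^2-2b^2/\Lambda+b^2$. Hence
\[
\psi\big[\hat E(l_k+wa_k)^2-l_k^2/\Lambda\big]\ \ge\ \Lambda(\hat Ea_k)^2-\hat Ea_k^2=\beta\hat Ea_k^2-\Lambda\hat E\tilde u_k^2 .
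\]
Combining this with (\ref{energy}),
\begin{equation}\label{one}
\kappa E\big(|\xi_k|_X^2-|\xi_{k-1}|_X^2\big)\ge E\big(\beta a_k^2+\kappa|y_k|_X^2-\Lambda\tilde u_k^2\big).
\end{equation}
Equality holds when the last square in (\ref{ident}) vanishes.

\emph{Step 3: spectral factorization.} Let $\varepsilon\ge0$. The function $\Phi+\varepsilon$ is a nonnegative, nonzero, even trigonometric polynomial of degree at most $q$. By the Fej\'er--Riesz theorem \cite{GS}, it equals $g_\varepsilon|f(\zeta)|^2$, where $g_\varepsilon>0$ and $f(\zeta)=\sum_{j=0}^qf_j\zeta^j$ is a real polynomial with $f_0=1$ and no zeros in $|\zeta|<1$. By Jensen's formula,
\[
\log g_\varepsilon=\frac1{2\pi}\int_0^{2\pi}\log(\Phi(e^{\mathrm it})+\varepsilon)\,dt .
\]
So (\ref{szego}) says that $g_0<\Lambda$. By monotone convergence, $g_\varepsilon\downarrow g_0$ as $\varepsilon\downarrow0$.

Put $v_k=\sum_{j=0}^qf_ju_{k-j}$ and $U_k=(u_k,\dots,u_{k-q+1})'$. Write
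\[
\beta a_k^2+\kappa|y_k|_X^2+\varepsilon u_k^2-g_\varepsilon v_k^2=\sum_{i,j=0}^qH_{ij}u_{k-i}u_{k-j}
\]
with $H$ symmetric. The identity $\Phi+\varepsilon=g_\varepsilon|f|^2$ says that every diagonal of $H$ has zero sum. Define $T_{ij}=-\sum_{s=0}^{\min(i,j)}H_{i-s,j-s}$ for $0\le i,j<q$. Then, for every real sequence $(u_k)$,
\begin{equation}\label{tele}
\beta a_k^2+\kappa|y_k|_X^2+\varepsilon u_k^2=g_\varepsilon v_k^2+U_{k-1}'TU_{k-1}-U_k'TU_k .
\end{equation}
With $V_k=E(\kappa|\xi_k|_X^2+U_k'TU_k)$, inequality (\ref{one}) becomes
\begin{equation}\label{diss}
V_k-V_{k-1}\ge E\big(g_\varepsilon v_k^2-\Lambda\tilde u_k^2-\varepsilon u_k^2\big),
\end{equation}
with the same case of equality.

\emph{``Necessity'':} Let the system be mean-square stabilizable, and use a stabilizing control for each $x_0$.

If $(A,B)$ were not stabilizable, there would be $h\ne0$ with $h^*A=\mu h^*$, $h^*B=0$ and $|\mu|\ge1$. By (\ref{xi}), $E[h^*\xi_k]=\mu^{k+q}h^*x_0$. This does not tend to zero if $h^*x_0\neq0$. So $(A,B)$ is stabilizable and $X$ is defined.

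Choose $x_0$ with $|A^dx_0|_X>0$. If $\nu\{0\}\ge1/\Lambda$, then $\hat E(l_k+wa_k)^2\ge l_k^2/\Lambda$. By (\ref{energy}), which does not involve $\psi$, the sequence $E|\xi_k|_X^2$ is then nondecreasing and positive, a contradiction. So $\nu\{0\}<1/\Lambda$.

Finally, suppose that $g_0\ge\Lambda$, and take $\varepsilon=0$. Since $v_k-\tilde u_k$ is $\F_{k-2}$-measurable, $Ev_k^2\ge E\tilde u_k^2$. By (\ref{diss}), $V_k\ge V_{-1}=\kappa|A^dx_0|_X^2>0$ for all $k$. But $V_k\to0$ under a stabilizing control. This proves (\ref{szego}).

\emph{``Sufficiency'':} Assume first that $A$ has no eigenvalue on the unit circle. Choose $\varepsilon>0$ with $g_\varepsilon<\Lambda$. Then $f$ has no zeros in $|\zeta|\le1$, so every solution of the recursion $v_k=0$ tends to zero. Summing (\ref{tele}) along such a solution, started from an arbitrary vector, shows that $T\ge0$. Hence $V_k\ge0$.

Define the admissible control
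\begin{equation}\label{ctrl}
u_k=\frac{b_k-\psi\omega_{k-1}l_k}{1+\psi\omega_{k-1}^2}-\sum_{j=1}^q\alpha_ju_{k-j},\qquad
b_k=\Lambda\sum_{j=1}^q(\alpha_j-f_j)u_{k-j}.
\end{equation}
The fraction in (\ref{ctrl}) equals $a_k$, so
\begin{equation}\label{bd}
|a_k|+|\omega_{k-1}a_k|\le c\,(|b_k|+|l_k|).
\end{equation}
By induction, all $u_k$ and $\xi_k$ are square integrable. By (\ref{psi}) and symmetry, $\Lambda\hat Ea_k=b_k$. Therefore equality holds in (\ref{diss}). Moreover $\hat Eu_k=-\sum_{j\ge1}f_ju_{k-j}$, that is, $v_k=\tilde u_k$. It follows that
\[
V_k-V_{k-1}\le-\varepsilon Eu_k^2,\qquad\text{and so}\qquad\sum_kEu_k^2<\infty .
\]
As a function of $w=\omega_{k-1}$, the input $u_k$ has odd part $-\psi wl_k/(1+\psi w^2)$, which is orthogonal to its even part. Hence $El_k^2\le cEu_k^2$. By (\ref{xi}),
\[
\xi_k=(A-BK)\xi_{k-1}+\big[(\beta/\Lambda)l_kB+\omega_{k-1}(a_kB+y_k)\big].
\]
By (\ref{bd}) and the independence of $\omega_{k-1}$ and $y_k$, the second moments of the bracket are summable. The matrix $A-BK$ has spectral radius less than one, so $\sum_kE|\xi_k|^2<\infty$. By Step 1, the control is stabilizing.

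Now allow eigenvalues on the unit circle. Replace $A$ by $\rho A$ with $\rho>1$ close to one, and mark the new quantities by $\rho$. The pair $(\rho A,B)$ is stabilizable, and $\rho A$ has no eigenvalue on the circle. As $\rho\downarrow1$, we have $\Lambda_\rho\to\Lambda$ and $\psi_\rho\to\psi$.

We claim that $X_\rho\to X$. The matrix $G_\rho$ is formed on the eigenvalues of $A$ of modulus at least one. It increases as $\rho\downarrow1$, and its diagonal block corresponding to $A_u$ is at most $G$. Hence $X_\rho$ decreases, and $X_\rho\ge X$ by the block inversion formula. Write its limit as $X+Y$ with $Y\ge0$. Passing to the limit in (\ref{X}) gives first $YB=0$ and then $A'YA=Y$. Thus $Y$ vanishes on every $A^jB$ and on the stable subspace of $A$. These span $\mathbb R^n$ by stabilizability, so $Y=0$.

Consequently $\Phi_\rho\to\Phi$ uniformly. For $\rho$ close to one we have $\Phi_\rho\le\Phi+\varepsilon$, $g_\varepsilon<\Lambda\le\Lambda_\rho$ and $\nu\{0\}<1/\Lambda_\rho$. So the system with $\rho A$ is mean-square stabilizable. If $(x_k^\rho,u_k^\rho)$ is a stable trajectory of that system, then $(\rho^{-k}x_k^\rho,\rho^{-k-d-1}u_k^\rho)$ is a stable trajectory of (\ref{sys}).\qed

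\head{Corollary 1:} Assume (\ref{ass}), $p\ge1$, that $(A,B)$ is stabilizable, and that $\nu\{0\}<1/\Lambda$.

(i) Let $n=1$ and $A=\mu$, and let $s_1,\dots,s_q$ be the zeros of $\sum_{i=0}^qB_{i+1}s^i$. The system is mean-square stabilizable if and only if
\[
(\mu^2-1)\prod_{i=1}^q\max\{1,\mu^2|s_i|^2\}<\mu^2 .
\]

(ii) Let $n$ be arbitrary, $d=0$ and $B(k)=(\omega_k+\theta\omega_{k-1})B_1$ with $\theta\neq0$. The system is mean-square stabilizable if and only if
\begin{equation}\label{theta}
\theta^2>\chi(\Lambda-1)+(1-\chi)\psi,\qquad
\chi=\frac{\Lambda}{(\Lambda-1)^2}\Big(\sum_{i=1}^p(\mu_i-\mu_i^{-1})\Big)^2\in[0,1].
\end{equation}

\head{Proof:} (i) Here $C_j=0$ and $\sum_j\alpha_j\zeta^j=\prod_i(1-\mu s_i\zeta)$. Jensen's formula evaluates the integral in (\ref{szego}).

(ii) We have $B=\theta B_1$ and $KB=\operatorname{tr}A-\operatorname{tr}(A-BK)=\sum_i(\mu_i-\mu_i^{-1})$. By (\ref{X}),
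\[
\alpha_1^2=\Lambda\chi/\theta^2,\qquad |C_1|_X^2=\beta(1-\chi)/\theta^2 .
\]
In particular $0\le\chi\le1$. Comparing coefficients in $\Phi=g_0|1+f_1\zeta|^2$, where $|f_1|\le1$, shows that $g_0$ is the larger root of
\[
g^2-\big[\beta(1+\alpha_1^2)+\psi(1-\chi)/\theta^2\big]g+\beta^2\alpha_1^2 .
\]
This polynomial is nonpositive at $g=\beta<\Lambda$. So $g_0<\Lambda$ exactly when it is positive at $g=\Lambda$. That condition reads $1>\beta\alpha_1^2/\Lambda+\psi(1-\chi)/\theta^2$, which is (\ref{theta}).\qed

\head{Remark 3:} For a white gain with mean $\theta$ and unit variance, the condition is $\theta^2>\Lambda-1$ \cite{Elia}. In (\ref{theta}), Jensen's inequality gives $\psi\ge\Lambda-1$, with equality only for $\omega=\pm1$. For that law the gain equals $\omega_{k-1}(\theta+\omega_k\omega_{k-1})$, a known sign times a white gain, and the two conditions agree. For other laws the location of the poles matters. A single unstable pole gives $\chi=1$ and the threshold $\Lambda-1$. Two unstable poles $\pm\mu$ with the same $\Lambda$ give $\chi=0$ and the threshold $\psi$. For Gaussian noise, (\ref{psi}) gives $\psi\sim\pi\Lambda^2/2$ as $\Lambda\to\infty$.

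\section{CONCLUSIONS}

The structure of the LQ problem for (\ref{sys}) is governed by $q-d$. If $q\le d$, the variance of the noise determines the gains. If $q=d+1$, the variance no longer suffices, but a deterministic matrix recursion still gives the solution. Already for $q=d+2$, with Gaussian noise and time-varying weights, no continuous recursion of fixed dimension exists in general. For positive definite weights, a stationary Riccati equation characterizes mean-square stabilizability in all three cases. The closed-form condition was proved only for exponentially unstable plants satisfying (\ref{ass}). We have not obtained such a formula for a nonzero mean $B_0$, asymmetric noise, several inputs or $q\ge d+2$.

\begin{thebibliography}{99}
\bibitem{Kalman} R. E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol. 5, pp. 102--119, 1960.
\bibitem{Wonham} W. M. Wonham, ``On a matrix Riccati equation of stochastic control,'' \emph{SIAM J. Control}, vol. 6, pp. 681--697, 1968.
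\bibitem{Bismut} J.-M. Bismut, ``Linear quadratic optimal stochastic control with random coefficients,'' \emph{SIAM J. Control Optim.}, vol. 14, pp. 419--444, 1976.
\bibitem{ZLXF} H. Zhang, L. Li, J. Xu and M. Fu, ``Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise,'' \emph{IEEE Trans. Automat. Control}, vol. 60, pp. 2599--2613, 2015.
\bibitem{AKG} M. Athans, R. Ku and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol. 22, pp. 491--495, 1977.
\bibitem{Elia} N. Elia, ``Remote stabilization over fading channels,'' \emph{Systems \& Control Letters}, vol. 54, pp. 237--249, 2005.
\bibitem{RS} G. Ranade and A. Sahai, ``Control capacity,'' arXiv:1701.04187, 2017.
\bibitem{LXZ19} H. Li, J. Xu and H. Zhang, ``Optimal control problem for discrete-time systems with colored multiplicative noise,'' arXiv:1907.12252, 2019.
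\bibitem{LXZ20} H. Li, J. Xu and H. Zhang, ``Linear quadratic regulation for discrete-time systems with input delay and colored multiplicative noise,'' \emph{Systems \& Control Letters}, vol. 143, 2020.
\bibitem{LLS} J. Li, J. Lu and W. Su, ``Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise,'' arXiv:2109.01358, 2021.
\bibitem{CF} O. L. V. Costa and D. Z. Figueiredo, ``LQ control of discrete-time jump systems with Markov chain in a general Borel space,'' \emph{IEEE Trans. Automat. Control}, vol. 60, 2015.
\bibitem{XHZD} C. Xiao, T. Hou, W. Zhang and F. Deng, ``Detectability, Riccati equations, and the game-based control of discrete-time MJLSs with the Markov chain on a Borel space,'' arXiv:2502.13404, 2025.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Automat. Control}, vol. 52, pp. 1391--1403, 2007.
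\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, pp. 321--351, 1972.
\end{thebibliography}

\end{document}
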